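# Counting the Equilibria of Random Distributionally Robust Games

Claude

*Autonomous unpublished manuscript*

## Abstract

An $m\times n$ game with independent Gaussian payoffs has, on average, of order $(\log n)^{(m-1)/2}$ Nash equilibria when $m$ is fixed, and about $e^{0.2816n}$ when $m=n$.

In 2015, Loizou introduced games in which the players minimize a worst case Conditional Value at Risk over all payoff distributions with a given mean and bounded mean absolute deviation. We ask how many equilibria a typical game of this kind has.

For Gaussian mean payoffs and a slack support constraint, we obtain an exact formula for the expected number at all sizes and risk levels. We then show that risk aversion first multiplies the equilibria and later removes all but one. For fixed $m$ and one risk averse player, the count divided by $n^{(m-1)/2}$ converges in distribution to a multiple of the local time of a Gaussian field. For $m=n$, a little ambiguity strictly raises the exponent $0.2816$. At larger ambiguity the mean falls to one at a sharp threshold, and we compute its limit throughout the critical window.

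## 1 Introduction

The predictive value of an equilibrium concept depends on how many equilibria it admits. Random games allow this number to be studied for typical payoffs.

For complete information games, McLennan [13] found a formula for the expected number of Nash equilibria. McLennan and Berg [14] derived the two growth rates quoted above. Statistical mechanics calculations cover correlated payoffs [5] and quadratic self-interaction [10]. Outside game theory, Fyodorov and Khoruzhenko [9] found a collapse from an exponentially large mean number of equilibria to one in random vector fields.

In 2006, Aghassi and Bertsimas [1] introduced robust games, whose players guard against the worst payoffs in an uncertainty set. Loizou [12] replaced this set by a set of distributions and gave each player a risk level. Later work on such games treats existence and complexity; see Gangwani and Sinha [11] and the references there. Loizou also varied the risk levels numerically in two $2\times2$ games and recorded the equilibria, but no rule emerged.

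In this paper we ask whether a rule appears when the mean payoffs are random. To our knowledge, this question has not been studied. The answer rests on a feature of the $\ell_1$ constraint in [12]: a best response is essentially uniform on the actions whose mean payoff exceeds a moving threshold. As these actions enter and leave one at a time, the opponent's payoffs perform a random walk.

### 1.1 Structure and Contributions

- Section 2 recalls the model and the probabilistic tools.
- Section 3 gives the exact expected number of equilibria (Theorem 3.4). The McLennan–Berg exponent follows as a special case.
- Section 4 proves the limit law for fixed $m$ (Theorem 4.1). The count becomes polynomial rather than polylogarithmic in $n$. For odd $m$, its order $n^{(m-1)/2}$ equals the largest order possible in any nondegenerate $m\times n$ bimatrix game [16].
- Section 5 treats $n\times n$ games with risk levels $\varepsilon_1,\varepsilon_2$ and deviation bound $s$. The mean first exceeds the Nash mean by an exponential factor (Theorem 5.1). It then collapses at
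$$s_*=\Big(\frac{8n^3\log n}{\varepsilon_1^{-2}+\varepsilon_2^{-2}}\Big)^{1/2},$$
beyond which the equilibrium is unique with probability tending to one (Theorem 5.2).
- Section 6 states what remains open.

### 1.2 Notation

- $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms, and $x^\pm=\max(\pm x,0)$.
- $\mathbf 1_T$ is the indicator vector of $T$, and $M_K$ consists of the columns of $M$ indexed by $K$.
- $\varphi$ and $\Phi$ are the standard normal density and distribution function. The standard Gaussian measure on $\mathbb R^m$ is $\gamma$.
- $\psi(v)=\mathbb E(Z-v)^+$ for standard normal $Z$. This is a decreasing bijection from $\mathbb R$ to $(0,\infty)$, with $\psi(v)=-v+\psi(-v)$ and $\psi(v)\le v^-+0.4$.
- $c,C$ are positive constants that do not depend on $n$.

## 2 Mathematical Background

### 2.1 Distributionally Robust Games

Players 1 and 2 have $m$ and $n$ actions and use mixed strategies $x,y$. Their payoff matrices $\tilde P=(\tilde A,\tilde B)$ have an unknown distribution in the ambiguity set
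$$\mathcal F=\{Q:\ Q[\tilde P\in\mathcal U]=1,\ \ \mathbb E_Q\tilde P=(A,B),\ \ \mathbb E_Q\|\tilde P-(A,B)\|_1\le s\},$$
where $\mathcal U$ is a polytope and the norm is entrywise. For $\varepsilon\in(0,1]$ and a bounded loss $Y$,
$$\mathrm{CVaR}_\varepsilon(Y)=\min_\zeta\{\zeta+\varepsilon^{-1}\mathbb E(Y-\zeta)^+\}.$$
Player 1 minimizes $\sup_{Q\in\mathcal F}\mathrm{CVaR}_{\varepsilon_1}(-x^\top\tilde Ay)$. Player 2 does the same with $\tilde B$ and $\varepsilon_2$. An **equilibrium** is a pair of mutual best responses [12]. One exists by Kakutani's theorem, since each loss is continuous and is convex in the player's own strategy.

### 2.2 Probabilistic Tools

**Concentration** [7]. If $f$ is 1-Lipschitz and $Z$ is a standard Gaussian vector, then $\mathbb P(f(Z)-\mathbb Ef(Z)\ge t)\le e^{-t^2/2}$.

**Kac–Rice formula** [3, Ch. 6]. Let $F$ be a smooth Gaussian field from a $k$-dimensional domain to $\mathbb R^k$, with nondegenerate one-point densities $p_u$. Its zeros have mean density $p_u(0)\,\mathbb E[|\det F'(u)|\mid F(u)=0]$. Conditions on the zeros enter as indicators in this expectation. Almost surely the zeros are nondegenerate and avoid any given hypersurface.

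**VC classes** [6, 7]. Let $b_1,b_2,\ldots$ be independent with law $\gamma$. Consider a class of sets $E$ of finite VC dimension, such as a semialgebraic family. Almost surely, empirical frequencies converge uniformly over the class, and for all large $n$ and all $E$,
$$\tfrac12n\gamma(E)-C\log n\le\#\{j\le n:b_j\in E\}\le2n\gamma(E)+C\log n.\tag{1}$$
For $n$ fixed points with independent standard normal weights $Z_j$, Dudley's bound gives
$$\mathbb E\sup_E\Big|\sum_{b_j\in E}Z_j\Big|\le C\sqrt n.\tag{2}$$

**Determinants.** For a standard Gaussian $k\times k$ matrix $G$, put
$$d_k=\mathbb E|\det G|=2^{k/2}\,\Gamma\big(\tfrac{k+1}2\big)/\sqrt\pi.$$
Wallis' integral gives
$$\omega_k:=\frac{d_k^2}{k!^2}=\frac1{k!}\cdot\frac2\pi\int_0^{\pi/2}\sin^k\theta\,d\theta.\tag{3}$$
For $e,f\in\mathbb R^k$ and standard Gaussian $Z\in\mathbb R^k$,
$$\mathbb E|\det(G+ef^\top)|=d_k\,h_k(|e||f|),\qquad h_k(\theta):=\frac{\mathbb E|Z+\theta e_1|}{\mathbb E|Z|}\in[1,1+2\theta].\tag{4}$$
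To see this, rotate $e$ and $f$ onto the first axis and factor out the length of the first column. We set $h_0=1$.

## 3 Random Distributionally Robust Games

### 3.1 Formulation of the Model

**First assumption.** The entries of $A$ and $B$ are independent standard normal variables. They are drawn before play and are common knowledge.

**Second assumption.** The support constraint is slack. For each $i$ with $\varepsilon_i<1$, the polytope $\mathcal U$ contains the $\ell_1$ ball of radius $s/(2\min\{\varepsilon_i,1-\varepsilon_i\})$ around $(A,B)$.

Let $N$ be the number of equilibria. Put $\kappa_i=s/(2\varepsilon_i)$ if $\varepsilon_i<1$, and $\kappa_i=0$ if $\varepsilon_i=1$. Statements about player 1 have symmetric versions for player 2.

The first lemma is a mean absolute deviation bound in the spirit of Ben-Tal and Hochman [4].

**Lemma 3.1** *(Worst case loss).* The worst case loss of player 1 is $-x^\top Ay+\kappa_1|x|_\infty|y|_\infty$.

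*Proof.* The case $\varepsilon_1=1$ is immediate. Otherwise, $Y=x^\top(A-\tilde A)y$ has mean zero and $\mathbb E|Y|\le s|x|_\infty|y|_\infty$. Taking $\zeta=0$ gives $\mathrm{CVaR}_{\varepsilon_1}(Y)\le\mathbb E|Y|/(2\varepsilon_1)$.

For equality, choose an entry maximizing $x_iy_j$. Lower it by $s/(2\varepsilon_1)$ with probability $\varepsilon_1$, and raise it by $s/(2(1-\varepsilon_1))$ otherwise. ∎

For a vector $r$ and a *volume* $w>0$, the *water level* $v(r,w)$ is the unique solution of $\sum_i(r_i-v)^+=w$. Set $v(r,0)=\max_ir_i$. We normalize strategies as $\xi=x/|x|_\infty$ and $\eta=y/|y|_\infty$.

**Lemma 3.2** *(Best responses).* Let $r=A\eta$ and $v=v(r,\kappa_1)$. Then $x$ is a best response to $y$ if and only if $\xi_i=1$ whenever $r_i>v$ and $\xi_i=0$ whenever $r_i<v$.

*Proof.* Player 1 maximizes
$$x^\top r-\kappa_1|x|_\infty=v+|x|_\infty\Big(\sum_i\xi_i(r_i-v)-\kappa_1\Big).$$
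The bracket is at most zero. It vanishes exactly under the stated conditions, which can be met. ∎

We assign each equilibrium a *type* $(T_1,K_1,T_2,K_2)$. If $\kappa_1>0$, let $T_1=\{i:r_i>v\}$. If $\kappa_1=0$, let $T_1$ consist of the first $i$ with $\xi_i=1$. In both cases let $K_1=\{i\notin T_1:r_i=v\}$ and $t_1=|T_1|\ge1$. Define $T_2,K_2,t_2$ symmetrically.

Let $M$ have rows $A_i-t_1^{-1}\sum_{l\in T_1}A_l$ for $i\in K_1$. Since $t_1v=\sum_{l\in T_1}r_l-\kappa_1$, we have
$$M\mathbf 1_{T_2}+M_{K_2}\eta_{K_2}=-(\kappa_1/t_1)\mathbf 1.\tag{5}$$

**Lemma 3.3** *(Nondegeneracy).* Almost surely, for every possible type, (5) has no solution if $|K_1|>|K_2|$. If $|K_1|=|K_2|$, it has exactly one solution, with no coordinate in $\{0,1\}$. Hence every equilibrium has $|K_1|=|K_2|$, and each type carries at most one equilibrium.

*Proof.* The matrix $M_{K_2}$ and the vector $M\mathbf 1_{T_2}$ have a joint density. This gives the claims about (5). Apply them to both players. ∎

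### 3.2 Computing the Expected Number of Equilibria

Fix $0\le k<\min(m,n)$ and $\alpha,\beta\in(0,1)^k$. Let $Z^1\in\mathbb R^{m-k}$ and $Z^2\in\mathbb R^{n-k}$ be independent standard Gaussian vectors. For integers $1\le t_1\le m-k$ and $1\le t_2\le n-k$, put
$$\sigma_1^2=t_1+|\alpha|^2,\quad\sigma_2^2=t_2+|\beta|^2,\quad V_1=v(Z^1,\kappa_1/\sigma_2),\quad V_2=v(Z^2,\kappa_2/\sigma_1).$$
Call $t=(t_1,t_2)$ **consistent** if, for both $i$, exactly $t_i$ coordinates of $Z^i$ are at least $V_i$. Finally, let
$$J=\frac{\sqrt{(t_1+k)(t_2+k)}}{\sigma_1\sigma_2}\,h_k(\theta_1)h_k(\theta_2),\qquad\theta_1=\frac{\kappa_1|\beta|\sqrt k}{\sigma_2\sqrt{t_1t_2(t_1+k)}},$$
with $\theta_2$ defined symmetrically. By (4),
$$1\le J\le\prod_{i=1,2}\sqrt{1+k/t_i}\,\Big(1+\frac{2\kappa_ik}{t_1t_2}\Big).\tag{6}$$

**Theorem 3.4** *(Expected number of equilibria).* We have $\mathbb EN=\sum_k\bar N_k$, where the expected number of equilibria with $|K_1|=k$ is
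$$\bar N_k=\binom mk\binom nk d_k^2\iint\mathbb E\sum_{t\text{ consistent}}J\left(\frac{\varphi(V_1)\varphi(V_2)}{\sigma_1\sigma_2}\right)^kd\alpha\,d\beta.\tag{7}$$

*Proof.* As in [13], we count one type at a time. A type carries an equilibrium exactly when two independent events occur, one depending on $A$ and one on $B$. The first is that the solution $\beta=\eta_{K_2}$ of (5) lies in $(0,1)^k$, and that $r=A\eta$ satisfies $r_i\ge v$ on $T_1$ and $r_i<v$ outside $T_1\cup K_1$. Here $v=(\sum_{T_1}r_l-\kappa_1)/t_1$. We compute its probability by the Kac–Rice formula in $\beta$.

For fixed $\beta$, the $r_i$ are independent $\mathcal N(0,\sigma_2^2)$ variables. They are also independent of $A(I-\eta\eta^\top/\sigma_2^2)$. Given any $r$ compatible with (5), the Jacobian $M_{K_2}$ therefore has the law of
$$\Sigma_1^{1/2}G\,\Sigma_2^{1/2}-\frac{\kappa_1}{t_1\sigma_2^2}\mathbf 1\beta^\top,\qquad\Sigma_1=I+\frac{\mathbf 1\mathbf 1^\top}{t_1},\quad\Sigma_2=I-\frac{\beta\beta^\top}{\sigma_2^2}.$$
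We have $|\Sigma_1^{-1/2}\mathbf 1|^2=kt_1/(t_1+k)$ and $|\Sigma_2^{-1/2}\beta|^2=|\beta|^2\sigma_2^2/t_2$. By (4), the expected absolute determinant is
$$d_k\,h_k(\theta_1)\sqrt{(1+k/t_1)\,t_2}\,/\sigma_2.$$

Next condition on $Z^1=(r_i/\sigma_2)_{i\notin K_1}$. The inequalities say that $T_1$ indexes the coordinates of $Z^1$ that are at least $V_1$, and then $v=\sigma_2V_1$. Equation (5) says that $r_i=v$ on $K_1$, which contributes the density $(\varphi(V_1)/\sigma_2)^k$.

Multiplying by the corresponding factors for $B$ and summing over types gives (7). ∎

### 3.3 Special Case: Risk Neutral Players

Let $m=n$ and $\kappa_1=\kappa_2=0$. Only $t=(1,1)$ is consistent. By central projection, $\int_{(0,1)^k}(1+|\beta|^2)^{-(k+1)/2}d\beta$ is the area of the unit $k$-sphere divided by $2^{k+1}(k+1)$. With $\ell=k+1$, (7) becomes
$$\bar N_k=\ell\,(\pi/2)^{\ell-1}\Big[\binom n\ell\int\varphi^\ell\Phi^{n-\ell}\Big]^2.$$
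Summing the square roots by the binomial theorem gives $\mathbb EN=\Lambda^{2n+o(n)}$, where
$$\Lambda=\max_v\big(\Phi(v)+\tfrac12e^{-v^2/2}\big).$$
The maximum is attained at $v_*=\sqrt{2/\pi}$, and $2\log\Lambda=0.2816\ldots$ is the constant of [14].

## 4 One Risk Averse Player

As in the experiments of [12], we keep player 1 risk neutral and vary the risk level of player 2. Fix $m=k+1\ge2$ and $a>0$, and let
$$\kappa_1=0,\qquad\kappa_2=an.$$
For fixed $\varepsilon_2$, this makes $s$ proportional to the number of payoff entries.

### 4.1 The Limiting Field

Represent strategies of player 1 by points of $S=\{u\in\mathbb R^m:u\ge0,\ |u|=1\}$. Write $H(u,z)=\{b:b^\top u>z\}$, and put
$$z(u)=\psi^{-1}(a|u|_\infty),\qquad R(u,u')=\gamma\big(H(u,z(u))\cap H(u',z(u'))\big),\qquad p(u)=R(u,u).$$
Let $X:S\to\mathbb R^k$ have independent centred Gaussian coordinates with covariance $R$. With $du$ denoting surface measure, define
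$$\mu(du)=\frac{d_k}{k!}\,\varphi(z(u))^k\,h_k\big(\sqrt k\,|\nabla z(u)|\big)\,du,\qquad L_\delta=\int_Sg_\delta(X(u))\,\mu(du),$$
where $g_\delta$ is the $\mathcal N(0,\delta I_k)$ density.

**Theorem 4.1** *(Limit law).* As $\delta\to0$, $L_\delta$ converges in mean square to a variable $L$, the local time of $X$ at zero, and $0<\mathbb EL<\infty$. Moreover:

1. $N/n^{(m-1)/2}\to d_kL$ in distribution as $n\to\infty$.
2. As $a\to0$, we have $L/\mathbb EL\to1$ in mean square and $\mathbb EL\sim c_ma^{k/2}(\log\frac1a)^{3k/4}$, with $c_m>0$.
3. $\lim_{a\to\infty}\liminf_{n\to\infty}\mathbb P(N=1)=1$.

Thus for small $a$ most games have of order $n^{(m-1)/2}$ equilibria, while for large $a$ most have one. The mean square construction of local time is classical [8], as is its approximation by crossing counts in one dimension [2]. Here the crossings take place on a random $k$-dimensional arrangement determined by $B$.

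We begin with a separation estimate. For $u,u'\in S$ and $z\le z'$,
$$\gamma\big(H(u,z)\setminus H(u',z')\big)\ge c\,|u-u'|\,\gamma(H(u,z)),\tag{8}$$
where $c$ depends only on a lower bound for $z$. Indeed, write $b^\top u=Z$ and $b^\top u'=Z\cos\theta+W\sin\theta$, with $Z,W$ independent and $0<\theta\le\pi/2$. The set in (8) contains the event
$$\{z<Z<z+\sin\theta,\ \ W<-1-z^-\},$$
and $\mathbb P(Z<z+\sin\theta\mid Z>z)$ increases with $z$.

Writing $p=p(u)$, $p'=p(u')$ and $R=R(u,u')$, we deduce
$$1-\frac{R^2}{pp'}\ge1-\frac R{\max(p,p')}\ge c|u-u'|.\tag{9}$$
Now $\mathbb EL_\delta L_{\delta'}=\iint q_{\delta,\delta'}\,d\mu\,d\mu$, where
$$q_{\delta,\delta'}=(2\pi)^{-k}\big[(p+\delta)(p'+\delta')-R^2\big]^{-k/2}\le q_{0,0}\le C|u-u'|^{-k/2}.$$
This bound is integrable because $\mu$ has bounded density. Hence $L_\delta$ is Cauchy in mean square, and $\mathbb EL=\int(2\pi p)^{-k/2}d\mu\in(0,\infty)$.

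### 4.2 Analysing the Best Responses

Take the columns of $B$ from one infinite sequence $b_1,b_2,\ldots$. Put
$$z_n(u)=v(B^\top u,an|u|_\infty),\quad T(u)=\{j:b_j^\top u>z_n(u)\},\quad K(u)=\{j:b_j^\top u=z_n(u)\}.$$
If $u$ has support size $r+1$, Lemma 3.3 for player 2 gives $|K(u)|\le r$. Call $u$ a **vertex** when equality holds. Every equilibrium lies over a vertex, and each vertex carries at most one. Let $\mu_n$ give mass $n^{-k}$ to each interior vertex.

**Lemma 4.2** *(Geometry of the vertices).* Almost surely, for all large $n$:

1. At most $2m$ vertices have a given support and a given set $K(u)$.
2. The $z_n$ are uniformly Lipschitz. Uniformly, $z_n\to z$ and $|T(u)\cap T(u')|/n\to R(u,u')$.
3. $|T(u)\triangle T(u')|\ge cn|u-u'|-C\log n$ for all $u,u'$.
4. Every ball of radius $\delta\ge(\log n)/n$ contains at most $C(n\delta)^k$ interior vertices.

Furthermore, $\mu_n\to\mu$ weakly in probability.

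*Proof.* (1) Fix the support, the set $K$, and a maximal coordinate $i$. The pairs $(\xi,v)$ with $\xi$ vanishing off the support, $\xi_i=1$, and $b_j^\top\xi=v$ for $j\in K$ form a line. On this line, vertices solve $F_n=a$ for the convex function
$$F_n(\xi,v)=\frac1n\sum_j(b_j^\top\xi-v)^+.$$
There are finitely many solutions by Lemma 3.3, and hence at most two.

(2) The function $F_n(u,v)-a|u|_\infty$ is uniformly Lipschitz. By the law of large numbers, it converges to $\psi(v)-a|u|_\infty$ uniformly for $u\in S$ and bounded $v$. Half-space frequencies converge uniformly, so its slope in $v$ is at most $-c$ on bounded ranges. These facts give all three assertions.

(3) Apply (1) and (8) to symmetric differences of half-spaces.

(4) If $|u'-u|\le\delta$ and $j\in K(u')$, then $|b_j^\top u-z_n(u)|\le\delta(|b_j|+C)$. Sets of this form belong to a semialgebraic family and have Gaussian measure $O(\delta)$. By (1), only $O(n\delta)$ columns qualify. Now use part 1.

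For the last claim, fix $K=\{1,\ldots,k\}$. By Kac–Rice and (4), the zeros of $u\mapsto(b_j^\top u-z(u))_{j\in K}$ have mean measure $k!\,\mu$. Almost surely they are nondegenerate and interior, and have a unique maximal coordinate.

On each of the $m$ lines of part 1, consider the segment where $\xi\in[0,1]^m$. The zeros just described correspond to the roots of $F=a$ on these segments, where $F=\lim F_n=|\xi|\psi(v/|\xi|)$. These roots are simple and are not endpoints. Since the $F_n$ are convex, their roots converge one for one to those of $F$.

So, for continuous $f$, the sum of $f$ over interior vertices with $K(u)=K$ converges to its sum over these zeros. By part 1 the convergence also holds in mean. By exchangeability, the mean error is the same for every $K$. Thus $\int f\,d\mu_n$ differs by $o(1)$ in mean from a normalized U-statistic with bounded kernel, which converges to $\int f\,d\mu$. ∎

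### 4.3 Proof of Theorem 4.1

**Part 1.** Passing to subsequences, we may assume $\mu_n\to\mu$ almost surely. We condition on the sequence $(b_j)$.

Project the columns of $A$ onto $\mathbf 1^\perp$, obtaining a standard Gaussian $k\times n$ matrix $\hat A$. Put $Y(u)=\hat A\mathbf 1_{T(u)}$. An interior vertex $u$ carries an equilibrium exactly when
$$Y(u)\in-\hat A_{K(u)}[0,1]^k.$$
Let $\chi_u$ indicate this event. The parallelepiped is independent of $Y(u)$ and has mean volume $d_k$. Since $|T(u)|\ge cn$, we get $\mathbb E\chi_u\le Cn^{-k/2}$.

The same argument applies on faces. There are $O(n^r)$ vertices of support size $r+1$, and they carry $O(n^{r/2})$ equilibria in expectation. So boundary vertices are negligible. We compare
$$U_n=\int\frac{n^{k/2}\chi_u}{d_k}\,\mu_n(du)\qquad\text{and}\qquad U_{n,\delta}=\int g_\delta\big(Y(u)/\sqrt n\big)\,\mu_n(du).$$

*Close pairs.* Write $T=T(u)$ and $T'=T(u')$. We claim
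$$\mathbb E\chi_u\chi_{u'}\le Cn^{-k/2}(1+|T\triangle T'|)^{-k/2}.\tag{10}$$
If $|T\triangle T'|\le4k$, use the bound on $\mathbb E\chi_u$. Otherwise condition on the columns of $\hat A$ in $K(u)\cup K(u')$, and delete these indices from $T,T'$. Assuming $|T|\ge|T'|$, each coordinate pair of $(Y(u),Y(u'))$ has covariance determinant
$$|T||T'|-|T\cap T'|^2\ge\tfrac12|T'|\,|T\triangle T'|.$$
This bounds the joint density. The product of the two volumes has mean at most $\mathbb E(\det G)^2=k!$, which proves (10).

Sum (10) over dyadic distances, using parts 3 and 4 of Lemma 4.2. Pairs at distance at most $\rho$ contribute to $\mathbb EU_n^2$ at most
$$Cn^{-k/2}\big(\log^kn+(n\rho)^{k/2}\big)=O(\rho^{k/2})+o(1).$$
For fixed $\delta$, they contribute $O(\rho^k)$ to $\mathbb EU_{n,\delta}^2$. Their contribution to $\mathbb EU_nU_{n,\delta}$ is nonnegative.

*Distant pairs.* Let $|u-u'|\ge\rho/2$. Pairs with $K(u)\cap K(u')\ne\emptyset$ have $\mu_n\otimes\mu_n$ mass $O(1/n)$, and are negligible by (10).

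For the others, condition on the same columns. After division by $\sqrt n$, the conditional means and the parallelepipeds shrink to zero. The covariances converge uniformly to those of $(X(u),X(u'))$, which are uniformly nondegenerate by (9). The two volumes are independent. Dominated convergence gives, uniformly,
$$\frac{n^k}{d_k^2}\,\mathbb E\chi_u\chi_{u'}=q_{0,0}+o(1),\qquad\frac{n^{k/2}}{d_k}\,\mathbb E\big[\chi_u\,g_\delta(Y(u')/\sqrt n)\big]=q_{0,\delta}+o(1).$$
The product of the two smoothed terms likewise has mean $q_{\delta,\delta}+o(1)$.

*Conclusion.* Separate the two kinds of pairs by a continuous cutoff. Letting $n\to\infty$ and then $\rho\to0$ gives
$$\limsup_n\mathbb E(U_n-U_{n,\delta})^2\le\iint(q_{0,0}-2q_{0,\delta}+q_{\delta,\delta})\,d\mu\,d\mu.$$
The right side tends to zero with $\delta$.

For fixed $\delta$, the variables $U_{n,\delta}$ are uniformly bounded. Their moments are integrals, against powers of $\mu_n$, of continuous functions of the covariances of $Y/\sqrt n$. By Lemma 4.2, these moments converge to those of $L_\delta$. Hence $U_{n,\delta}\to L_\delta$, and therefore $U_n\to L$, in distribution.

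**Part 2.** As $a\to0$, Gaussian tail asymptotics give, uniformly on $S$,
$$z\sim\sqrt{2\log(1/a)},\qquad p\sim a|u|_\infty z,\qquad\varphi(z)\sim a|u|_\infty z^2,\qquad|\nabla z|\le a/p\to0.$$
This yields the asymptotics of $\mathbb EL$. It also shows that the probability measure $\nu$ proportional to $p^{-k/2}\mu$ has uniformly bounded density. We have
$$\frac{\mathbb EL^2}{(\mathbb EL)^2}=\iint\Big(1-\frac{R^2}{pp'}\Big)^{-k/2}d\nu\,d\nu.$$
For $u\ne u'$, a tail bound for $b^\top(u+u')$ gives $R\le a^{4/|u+u'|^2+o(1)}$, whereas $p,p'=a^{1+o(1)}$. So the integrand tends to one. Since $z\ge0$, the constant in (9) is uniform, and dominated convergence applies.

**Part 3.** Let $D=-\psi^{-1}(a/\sqrt m)-1$, which tends to infinity with $a$. For large $n$, every column with $|b_j|\le D$ belongs to every $T(u)$.

For any best response $\eta$, the vector $A(\mathbf 1-\eta)$ is a sum over those remaining columns that lie in a half-space, plus at most $k$ fractional terms. By (2),
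$$\mathbb E\sup_\eta|A(\mathbf 1-\eta)|/\sqrt n\le C_m\,\gamma(|b|>D)^{1/2}+o(1).$$
The gap between the two largest coordinates of $A\mathbf 1/\sqrt n$ is almost surely positive, and its law does not depend on $n$. So with probability tending to one in the stated limit, the same row is the unique best response to every such $\eta$. The best response to that row is unique, and thus $N=1$. ∎

## 5 Two Risk Averse Players

Let $m=n$, fix $\varepsilon_1,\varepsilon_2\in(0,1)$, and let $s$ vary with $n$. Put
$$a_i=\kappa_i/n^{3/2},\qquad a=\min(a_1,a_2).$$
Constants may depend on the fixed ratio $a_1/a_2$.

### 5.1 Small Ambiguity

**Theorem 5.1** *(Ambiguity raises the exponent).* For every sufficiently small fixed $a>0$,
$$\liminf_{n\to\infty}\frac1n\log\mathbb EN\ge2\log\Lambda+\frac a8\log\frac1a.$$

*Proof.* Let $p_*=e^{-v_*^2/2}/(2\Lambda)=0.3159\ldots$ and $\ell=\lfloor p_*n\rfloor$. Define $\rho,\tau>0$ by
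$$\tau=a\rho^2/4=8\Phi(-\rho).$$
As $a\to0$, we have $\rho^2\sim2\log(1/a)$ and $\tau\rho^2\to0$. Put $t=\lfloor\tau\ell\rfloor$ and $k=\ell-t$.

Keep only $t_1=t_2=t$ in (7), and use $J\ge1$. Then $\mathbb EN\ge P_1P_2$, where
$$P_i=\int_{(0,1)^k}d_k\,\sigma^{-k}\,W(\kappa_i/\sigma)\,d\beta,\qquad\sigma^2=t+|\beta|^2.$$
Here $W(w)$ is $\binom nk$ times the expectation of $\varphi(v(Z,w))^k$ on the event that exactly $t$ coordinates of $Z\in\mathbb R^{n-k}$ exceed the water level.

Write those coordinates as $v+y_j$, with $y_j>0$ and $\sum y_j=w$. This change of variables has Jacobian $t$, so
$$W(w)=\binom n\ell\binom\ell t\,t\int\varphi(v)^\ell\Phi(v)^{n-\ell}e^{-vw}dv\int e^{-|y|^2/2}dy_1\cdots dy_{t-1}.$$
The simplex of possible $y$ has volume $w^{t-1}/(t-1)!$, and $|y|^2$ has mean $2w^2/(t+1)$ on it. Apply Jensen's inequality, and restrict $v$ to an interval of length $1/n$ at $v_*<1$. For $w$ of order $n$, this gives
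$$W(w)\ge e^{-o(n)}\Lambda^n(2/\pi)^{\ell/2}\,\tau^{-t}\,(ew/t)^t\,e^{-w-w^2/t}.$$

Next, $d_k=(k/e)^{k/2}e^{o(n)}$ and $\sigma^ke^{-\rho^2\sigma^2/2}\le(k/(e\rho^2))^{k/2}$. Hence
$$d_k\sigma^{-k}\ge e^{-o(n)}e^{-\rho^2t/2}\cdot\rho^ke^{-\rho^2|\beta|^2/2}.$$
The factor $\rho^ke^{-\rho^2|\beta|^2/2}$ has integral $\big(\sqrt{\pi/2}\,(1-\tau/4)\big)^k$ over the cube. For small $a$, the law of large numbers puts at least half of this mass where $\ell/4\le\rho^2\sigma^2\le2\ell$. There $w=\kappa_i/\sigma$ satisfies $a\rho\le w/\ell\le12a_i\rho$. Therefore
$$\frac1\ell\log\frac{P_i}{\Lambda^n}\ge\tau\log\frac{e\sqrt{2/\pi}\;a\rho\,e^{-\rho^2/2}}{\tau^2}+\log\Big(1-\frac\tau4\Big)-12a_i\rho-\frac{144a_i^2\rho^2}\tau-o(1).$$

Mills' inequality gives $\sqrt{2/\pi}\,e^{-\rho^2/2}\ge\rho\tau/4$, so the first term is at least $\tau$. The second is at least $-\tau/2$, and the next two are $O(a\rho)$. As $a\to0$, their sum is at least $(\frac14-o(1))\,a\log(1/a)$. Since $2p_*/4>1/8$, the theorem follows. ∎

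### 5.2 Large Ambiguity

Define
$$\lambda=n\varphi(a_1)\varphi(a_2)=\frac n{2\pi}\exp\Big(-\frac{s^2(\varepsilon_1^{-2}+\varepsilon_2^{-2})}{8n^3}\Big).$$

**Theorem 5.2** *(Collapse to one equilibrium).* Suppose that $s/n^{3/2}\to\infty$.

1. If $\lambda\to\infty$, then $\log\mathbb EN\sim\lambda$.
2. If $\lambda\to\lambda_0\in[0,\infty)$, then
$$\mathbb EN\to\Omega(\lambda_0):=\frac2\pi\int_0^{\pi/2}e^{\lambda_0\sin\theta}\,d\theta.$$
3. If $\lambda\to0$, then with probability tending to one the equilibrium is unique, and each player is uniform on his support.

We first control the water level.

**Lemma 5.3** *(Gaussian water levels).* Let $Z\in\mathbb R^\ell$ be standard Gaussian, $w>0$ and $V=v(Z,w)$. For either sign and every $\delta>0$,
$$\mathbb P\big(\pm(\psi(V)-w/\ell)\ge\delta\big)\le e^{-\ell\delta^2/2}.\tag{11}$$
If $\ell=n-k$ and $b=w/n\ge4$, then
$$\mathbb E\varphi(V)^k\le3\big(\varphi(b)e^{b\psi(b/2)}\big)^k.\tag{12}$$

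*Proof.* For fixed $v$, the sum $\sum_j(Z_j-v)^+$ is $\sqrt\ell$-Lipschitz and has mean $\ell\psi(v)$. It is at least $w$ exactly when $V\ge v$. Concentration gives (11).

For every $v$,
$$\log\frac{\varphi(v)}{\varphi(b)}-b(b-\psi(v))=-\frac{(v+b)^2}2+b\psi(-v)\le b\psi(b/2).$$
The inequality is clear for $v\le-b/2$. For $v>-b/2$, the bound $\psi(v)\le v^-+0.4$ makes the left side at most $-b^2/8+0.4b<0$.

Put $x=kb/\sqrt\ell$. Since $w/\ell-b=kb/\ell$, integrating (11) gives
$$\mathbb Ee^{kb(b-\psi(V))}\le e^{-x^2}\big(1+\sqrt{2\pi}\,xe^{x^2/2}\big)\le3.$$
This proves (12). ∎

*Proof of Theorem 5.2.* By hypothesis $a\to\infty$. Passing to subsequences, we may treat the ranges below separately.

**Step 1: an upper bound for every $k$.** Apply (12) with $b=a_1\sqrt n/\sigma_2\ge a_1$. Since $b\varphi(b)$ decreases for $b\ge1$, we have $\varphi(b)/\sigma_2\le\varphi(a_1)/\sqrt n$. Also $b\psi(b/2)\to0$.

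Do the same for player 2, drop the consistency condition in (7), and use (6). Uniformly in $k$,
$$\bar N_k\le Ca^2n^8\,\omega_k\big((1+o(1))\lambda\big)^k.\tag{13}$$

**Step 2: consistent pairs.** A coordinate $Z_j$ is at least $v(Z,w)$ exactly when
$$D_j:=\sum_l(Z_l-Z_j)^+\le w.\tag{14}$$
So consistency has the form $t_1=f_1(t_2)$ and $t_2=f_2(t_1)$, with both maps nonincreasing. Their composition is a nondecreasing self-map of $\{1,\ldots,n-k\}$. Hence there is always at least one consistent pair, and there are at most $n$.

If $a>10\sqrt{\log n}$, then (13) gives $\sum_{k\ge1}\bar N_k\to0$. For $k=0$, all coordinates of $Z^1,Z^2$ lie in $[-a/2,a/2]$ with probability $1-o(1/n)$. By (14), only $(n,n)$ is then consistent. Thus $\mathbb EN\to1$, as required. From now on, assume $a\le10\sqrt{\log n}$.

**Step 3: a good event.** Let $k\le\lambda+\log^3n$, and put
$$\delta=\frac{\lambda+\log^3n}n+\Phi(-a/2)+n^{-1/4}.$$
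Then $a^2\delta\to0$. Let $\mathcal E$ be the event that, for both $i$:

- at most $n\Phi(-a/2)+n^{3/4}$ coordinates of $Z^i$ lie below $-a/2$;
- $|\psi(v(Z^i,w))-w/(n-k)|\le n^{-1/4}$ for $w=na_i$ and for $w=na_i(1+\delta)$.

By Hoeffding's inequality and (11), $\mathbb P(\mathcal E^c)\le Ce^{-\sqrt n/4}$. On $\mathcal E$, every volume between these two values has water level in a deterministic interval
$$I_i=[-a_i-Ca\delta,\ -a_i+Ca\delta]\subset(-\infty,-a/2).$$
This follows from monotonicity, the identity $v=-\psi(v)+\psi(-v)$, and $\psi(a/2)\le\delta$.

Take a consistent pair on $\mathcal E$. Its volumes are at least $na_i$, so $V_i<-a/2$ and $t_i\ge(1-\delta)n$. Its volumes are therefore at most $na_i(1+\delta)$, and $V_i\in I_i$. Hence
$$\frac{\varphi(V_1)\varphi(V_2)}{\sigma_1\sigma_2}=\frac\lambda{n^2}\,e^{O(a^2\delta)}.\tag{15}$$
Since a consistent pair exists and $J\ge1$,
$$\bar N_k\ge(1-o(1))\,\omega_k\big(\lambda e^{-O(a^2\delta)}\big)^k.\tag{16}$$

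If $\lambda>\log^2n$, sum (13), and use (16) with $k=\lfloor\lambda\rfloor$. By (3), these bounds give $\log\mathbb EN\sim\lambda$.

**Step 4: the critical window.** Suppose $\lambda\le\log^2n$. Then $a^2\ge c\log n$ and $\delta\le n^{-c}$. By (13), the terms with $k>\log^3n$ sum to $o(1)$. For smaller $k$, the complement of $\mathcal E$ contributes at most $n^{O(k+1)}e^{-\sqrt n/4}$, which is negligible.

On $\mathcal E$, we have $J=1+o(1)$ by (6). The error in (15) remains $1+o(1)$ after taking $k$th powers. It remains to show that the expected number of consistent pairs on $\mathcal E$ is at most $1+o(1)$.

Let $H$ be the number of coordinates of $Z^1$ in $I_1$. Then $\mathbb EH=O(n\varphi(a_1)a\delta)$. On $\mathcal E$, all consistent $t_1$ lie in an interval of length $H$ above $n/2$, determined by $Z^1$. The corresponding volumes $\kappa_2/\sigma_1$ lie in an interval $I$ of length $O(aH)$, also determined by $Z^1$.

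A consistent pair is determined by $t_2$. Apply (14) to $Z^2$. On $\mathcal E$, the number of consistent pairs is at most
$$1+\#\{j:\ Z^2_j\in I_2,\ D_j\in I\}.$$
Condition on $Z^1$ and on the other coordinates of $Z^2$. If $\mathcal E$ is still possible, at least $n/2$ of those coordinates lie above $I_2$. Then $D_j$ has slope at most $-n/2$ as a function of $Z^2_j\in I_2$. Each $j$ therefore qualifies with probability $O(\varphi(a_2)aH/n)$. The expected excess over one is $O(a^2\delta\lambda)=o(1)$, uniformly in $k,\alpha,\beta$.

Thus $\bar N_k=(1+o(1))\,\omega_k\lambda^k$ uniformly for $k\le\log^3n$. By (3),
$$\mathbb EN=(1+o(1))\,\Omega(\lambda).$$
Since $\log\Omega(\lambda)\sim\lambda$ as $\lambda\to\infty$, parts 1 and 2 follow.

Finally, if $\lambda\to0$, then $N\ge1$, $\mathbb EN\to1$ and $\sum_{k\ge1}\bar N_k\to0$. Markov's inequality gives part 3. ∎

## 6 Conclusions and Future Direction of Research

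### 6.1 Conclusions

In random distributionally robust games, the number of equilibria rises and then falls as the ambiguity grows relative to the risk levels. With a fixed number of rows, we determined its limiting distribution. In square games, we showed that the mean overtakes the Nash mean exponentially, and we located its collapse. At the threshold $s_*$, the permitted mean absolute deviation per payoff entry is only of order $\sqrt{(\log n)/n}$.

### 6.2 Future Direction of Research

- **Typical counts in square games.** Theorem 5.1 and parts 1 and 2 of Theorem 5.2 concern the mean. We have not shown that most square games have many equilibria below $s_*$, and uniqueness in probability may begin earlier.
- **The atom of the limit law.** On the event $L=0$, Theorem 4.1 gives only $N=o(n^{(m-1)/2})$. The faces of $S$ suggest that the order is then $n^{r/2}$ for a smaller integer $r$.
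- **Binding supports.** Without our second assumption, the worst case can move several payoff entries at once, and Lemma 3.2 no longer applies.
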